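# Variance-Increasing Directions of Retry Policy Gradients on Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReMax objective scores a policy by the best of $M$ sampled actions. Nishimori and Parmas (2026) showed that, for $M\ge2$ and a non-stationary mean, its gradient increases the scale of a sufficiently narrow isotropic Gaussian policy. We determine in how many directions this effect can occur. Fix a state and a deterministic, twice continuously differentiable cost that is smooth and strongly convex, with condition number at most $\kappa\ge16$. At every isotropic Gaussian policy, in every dimension, the gradient with respect to the full covariance has

$$O\Big(\log\log\kappa+\frac{n}{\log n}\Big),\qquad n=\min\{M,\log\kappa\},$$

nonnegative eigenvalues. We construct costs that attain this order for large $\kappa$ and $2\le M\le\kappa^\alpha$, where $\alpha>0$ is universal. The largest possible number of variance-increasing directions is therefore $\Theta(\log\log\kappa)$ for a fixed budget, and $\Theta(\log\kappa/\log\log\kappa)$ for the best budget.

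## 1 Introduction

Continuous-control agents usually stay stochastic through an entropy bonus (Haarnoja et al., 2018). Retry objectives are an alternative that leaves the reward unchanged. Nishimori and Parmas (2026) analyzed one of them, ReMax, for the policy $\mathcal N(\mu,\sigma^2I_d)$. Their Proposition 1 shows that, with at least two retries, a small $\sigma$ grows whenever the mean is non-stationary. Their Proposition 2 shows that, with one sample and a strongly convex cost, $\sigma$ always shrinks.

A shared scale can hide what the objective favors. Let $G$ be the gradient with respect to the covariance matrix. The scale derivative is $2\sigma\operatorname{tr}G$, so one large eigenvalue can raise $\sigma$ while all the others are negative. The natural strengthening of the entropy-increase result is that $G$ has many positive eigenvalues, or is positive definite, as it can be under an entropy bonus.

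We show how far this strengthening goes. In every dimension, two retries already make $G$ positive definite for some strongly convex cost, but the condition number must be doubly exponential in $d$. A suitable larger budget lowers the requirement to $e^{\Theta(d\log d)}$, and no budget lowers it further.

**Contributions.** For smooth, strongly convex costs, we prove:

- an upper bound on the number of nonnegative eigenvalues of $G$, which at isotropic policies depends only on $M$ and $\kappa$ (Proposition 1);
- two constructions with $G\succ0$, which together match the bound for large $\kappa$ and $M\le\kappa^\alpha$ (Proposition 2 and Corollary 1);
- a dimension-free bound on the effective rank of every covariance that is locally optimal for a fixed mean (Corollary 2).

## 2 Related Work

**Retry-based objectives.** Koyamada et al. (2023) introduced ReMax. Nishimori et al. (2026) studied it for discrete actions and wrote its gradient as an expected improvement, a step we reuse in Lemma 1. Other work treats gradient estimators (Walder and Karkhanis, 2025; Parmas et al., 2026) and bandit regret (Tong et al., 2026). The closest work is Nishimori and Parmas (2026), whose entropy results concern the sign of $\operatorname{tr}G$. We know of no earlier bound on the number of its positive eigenvalues for general strongly convex costs.

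**Evolution strategies.** Best-of-$M$ selection is classical on linear and spherical costs (Beyer, 2001). On quadratics, Shir and Yehudayoff (2020) proved that the covariance of the selected sample becomes proportional to the inverse Hessian as $M\to\infty$. We study the gradient of the expected best value, at finite $M$ and beyond quadratics.

**Convex functions of Gaussian vectors.** Ehrhard's inequality constrains the distribution of a convex function of a Gaussian vector (Paouris and Valettas, 2018; Fernández-Unzueta et al., 2025). Step 1 of Lemma 2 is an instance of this known argument. Kolesnikov and Milman (2016) studied the second variation of the inequality. We combine a second variation with two classical devices from Sturm–Liouville theory: cutting an interval by Dirichlet conditions, and the ground-state substitution.

## 3 Preliminaries

**Notation.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\gamma$ for the standard Gaussian measure. The letter $C$ and the symbols $\lesssim$, $O$, $\Theta$ refer to universal constants.

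We use the following results.

**Ehrhard's inequality** (Ehrhard, 1983). For nonempty convex $S_0,S_1\subseteq\mathbb R^d$ and $\theta\in[0,1]$,

$$\Phi^{-1}\big(\gamma((1-\theta)S_0+\theta S_1)\big)\ge(1-\theta)\Phi^{-1}(\gamma(S_0))+\theta\,\Phi^{-1}(\gamma(S_1)).$$

**Gaussian Poincaré and concentration inequalities** (Boucheron et al., 2013). Under $\gamma$, $\operatorname{Var}g\le\mathbb E\|\nabla g\|^2$. If $g$ is $K$-Lipschitz, then $\mathbb P(|g-\mathbb Eg|\ge s)\le2e^{-s^2/(2K^2)}$.

**Weighted Hardy inequality** (Muckenhoupt, 1972). Let $r,\varrho,\chi\ge0$ be continuous on $[a,b]$, and let $g\in C^1$ satisfy $(g')^2\le r\chi$. Then

$$\int_a^b\varrho g^2\le4H\int_a^b\chi,\qquad H=\begin{cases}\sup_t\big(\int_a^tr\big)\big(\int_t^b\varrho\big)&\text{if }g(a)=0,\\[2pt] \sup_t\big(\int_a^t\varrho\big)\big(\int_t^br\big)&\text{if }g(b)=0.\end{cases}\tag{1}$$

## 4 ReMax Objective and its Covariance Gradient

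Fix a state and a critic, and let the cost $c:\mathbb R^d\to\mathbb R$ be the negative of the critic. For independent $\xi_1,\dots,\xi_M\sim\mathcal N(0,I_d)$, define

$$J^M(\mu,\Sigma)=\mathbb E\Big[\max_{m\le M}-c(\mu+\Sigma^{1/2}\xi_m)\Big],\qquad G=\nabla_\Sigma J^M(\mu,\Sigma).$$

The number $v^\top Gv$ is the first-order gain from adding independent noise along $v$. By the *number of variance-increasing directions* we mean the number of positive eigenvalues of $G$. This is the largest dimension of a subspace on which the ascent $\dot\Sigma=G$ raises every directional variance. Natural-gradient ascent, $\dot\Sigma=2\Sigma G\Sigma$, gives the same number.

We express $G$ through the sublevel sets of $F(\xi)=c(\mu+\Sigma^{1/2}\xi)$. Put

$$P(t,h)=\mathbb P\big(F(\xi+h)\le t\big),\qquad p(t)=P(t,0),\qquad w(t)=(1-p(t))^{M-1},$$

and let $\partial_v$ denote differentiation in $h$ along $v$.

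**Lemma 1 (Level-set representation).** Let $M\ge2$ and $\Sigma\succ0$, and let $c$ be continuous with at most quadratic growth. Then

$$v^\top\Sigma^{1/2}G\,\Sigma^{1/2}v=\frac M2\,Q(v),\qquad Q(v):=\int_{\mathbb R}w(t)\,\partial_v^2P(t,0)\,dt,$$

and the integral converges absolutely.

The proof is in App. A.1. In particular, $G$ and $Q$ have the same signature.

## 5 Gradient Analysis

### 5.1 A linear cost

For $c(a)=g^\top a$ with $g\ne0$, we have $J^M=-g^\top\mu+\beta_M\sqrt{g^\top\Sigma g}$, where $\beta_M$ is the expected maximum of $M$ standard normals. Hence

$$G=\frac{\beta_M\,gg^\top}{2\sqrt{g^\top\Sigma g}}.$$

The linear approximation behind the known entropy-increase result thus supplies one direction. Further directions can only come from curvature, but curvature also penalizes noise. The results below measure this trade-off.

### 5.2 Theoretical Results

**Setup and assumptions.** We use the smoothness, strong convexity and regularity assumptions of Nishimori and Parmas (2026).

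**Assumption 1 (Conditioning).** The cost $c$ is twice continuously differentiable and $\lambda I\preceq\nabla^2c\preceq LI$ with $\lambda>0$. We let $\kappa\ge16$ be an upper bound on $L/\lambda$.

For $M\ge2$, define

$$\Psi(M,\kappa)=\log\log\kappa+\frac n{\log n},\qquad n=\min\{M,\log\kappa\}.$$

**Variance decrease in all but a few directions.** For $M=1$, Gaussian integration by parts gives $G=-\frac12\mathbb E\nabla^2c\prec0$. Retries can change only a few of these signs.

**Proposition 1 (Upper Bound).** Suppose Assumption 1 holds and $d,M\ge2$. Let $\mu\in\mathbb R^d$, and let $\Sigma\succ0$ have two largest eigenvalues $\sigma_1^2\ge\sigma_2^2$. Then $G$ has at most

$$C\,\Psi\big(M,\ \kappa\sigma_1^2/\sigma_2^2\big)$$

nonnegative eigenvalues. For $\Sigma=\sigma^2I_d$, the bound is $C\Psi(M,\kappa)$.

The proof is in App. A.2. Each sublevel set contributes at most one positive direction, that of its Gaussian barycenter. Several directions can arise only if the barycenter turns as the level changes, and convexity attaches a negative term to each turn. Hardy's inequality limits how often the gain can exceed this term.

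An entropy bonus has no such limit. With $M=1$ and coefficient $\eta$, it adds $\frac\eta2\Sigma^{-1}$ to the gradient. The sum is positive definite in every dimension once $\Sigma\prec(\eta/L)I$.

**Variance increase in every direction.** Poorly conditioned costs can nevertheless make the entire gradient positive.

**Proposition 2 (Constructions).** For all $d,M\ge2$, there is a cost on $\mathbb R^d$ satisfying Assumption 1 such that $G\succ0$ at the policy $\mathcal N(0,I_d)$ and

$$L/\lambda\le M^{C5^d}.$$

If $M\ge240\,d\log d$, there is also such a cost with $L/\lambda\le(Md^d)^C$.

The proof is in App. A.3. Both costs are close to a convex piecewise-linear function of one coordinate, and each remaining coordinate moves one kink. The first construction puts the kinks far in the lower tail. The second spaces them $\Theta(\log d)/M$ apart in probability.

**Corollary 1 (Sharp Count).** There are universal $\kappa_0,\alpha>0$ such that, for $\kappa\ge\kappa_0$ and $2\le M\le\kappa^\alpha$, the following two maxima are $\Theta(\Psi(M,\kappa))$. Both range over all dimensions, all costs satisfying Assumption 1, and all isotropic Gaussian policies.

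1. The largest number of variance-increasing directions.
2. The largest dimension in which $G\succ0$ can hold.

The proof is in App. A.4. Since Proposition 1 holds for all $M$, budgets beyond $\log\kappa$ cannot improve the order of either maximum.

**Optimal covariances.** The upper bound also applies to covariances that have been optimized for the current mean. No isotropy is needed here.

**Corollary 2 (Effective Rank).** Suppose Assumption 1 holds and $M\ge2$. If $\Sigma\ne0$ locally maximizes $J^M(\mu,\cdot)$ over positive semidefinite matrices, then

$$\operatorname{tr}\Sigma\,/\,\|\Sigma\|_{\rm op}\le C\,\Psi(M,\kappa).$$

This is also proved in App. A.4.

## 6 Conclusion

On strongly convex costs, the entropy-increase effect of ReMax can extend to several directions, but their number grows very slowly with the condition number. At isotropic policies, we determined its largest possible order for large $\kappa$ and $M\le\kappa^\alpha$. We also showed that no larger budget does better.

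**Limitations and future work.** The analysis concerns one state and a fixed deterministic convex cost. Nonconvex or uncertain critics may reward noise in many more directions. The count also concerns eigenvalues. A matrix with one positive eigenvalue can have a positive diagonal, so all scales of a diagonal policy may still grow together. The constants are not optimized. We leave open whether the ratio $\sigma_1^2/\sigma_2^2$ can be removed from Proposition 1, the exact count for $M>\kappa^\alpha$, and whether Corollary 2 is tight.

## A Proofs of the Results in Secs. 4 and 5

### A.1 Proof of Lemma 1

Differentiating the Gaussian density gives

$$\Sigma^{1/2}G\,\Sigma^{1/2}=\tfrac12\,\mathbb E\Big[\max_m\big(-F(\xi_m)\big)\sum_m(\xi_m\xi_m^\top-I)\Big].\tag{2}$$

By symmetry, the $M$ summands contribute equally. With $Y=\min_{m\ge2}F(\xi_m)$, the maximum equals

$$-Y+(Y-F(\xi_1))_+=-Y+\int\mathbf 1\{F(\xi_1)\le t<Y\}\,dt.$$

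The term $-Y$ is independent of $\xi_1$, so it contributes nothing to the first summand. Moreover, $\mathbb P(Y>t)=w(t)$ and $\mathbb E[\mathbf 1\{F(\xi)\le t\}(\xi\xi^\top-I)]=\nabla_h^2P(t,0)$. Quadratic growth justifies Fubini's theorem, which gives the claim. ∎

### A.2 Proof of Proposition 1

Put $K=\kappa\sigma_1^2/\sigma_2^2$. Rotate so that $\Sigma$ is diagonal with decreasing entries, and rescale $c$ so that $\lambda\sigma_2^2=1$. Then

$$\lambda\Sigma\preceq\nabla^2F\preceq\kappa\lambda\Sigma\preceq KI.\tag{3}$$

Let $t_{\min}=\min F$, and let $\bar t$ be the median of $F(\xi)$. In polar coordinates about the minimizer, the radial function of $\{F\le t\}$ is $C^2$ in $t$, with positive derivative. Hence, for $t>t_{\min}$, the function $P$ is $C^2$ and the density $f=p'$ is positive.

By convexity of $F$ and Ehrhard's inequality, $q=\Phi^{-1}(P)$ is jointly concave in $(t,h)$. So is $\ell=\log P$, because $\log\Phi$ is concave and increasing. At $h=0$, define

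$$k=\partial_t\ell=f/p,\qquad W=wp,\qquad\nu=Mp.$$

The function $k$ is positive and non-increasing.

**Lemma 2 (The density is almost increasing below the median).** There is $B=CK^3\ge1$ such that $f(t_1)\le Bf(t_2)$ whenever $t_{\min}<t_1\le t_2\le\bar t$.

*Proof.* Let $\Gamma^2=\mathbb E\|\nabla F\|^2$ and $\Lambda(t)=-\log p(t)$. For $t\le\bar t$ we have $\Lambda\ge\log2$. By (3), the identity $\mathbb E\nabla^2F=\mathbb E[\xi\nabla F^\top]$, and Bessel's inequality, the Frobenius norm satisfies

$$\|\nabla^2F\|_{\rm F}\le\kappa\|\lambda\Sigma\|_{\rm F}\le\kappa\|\mathbb E\nabla^2F\|_{\rm F}\le K\Gamma.\tag{4}$$

*Step 1: $k\gtrsim\sqrt\Lambda/\Gamma$ for $t\le\bar t$.* Since $\operatorname{Var}F\le\Gamma^2$, we have $|\bar t-\mathbb EF|\le\Gamma$. Chebyshev's inequality then gives $p(\bar t+3\Gamma)\ge3/4$. By concavity, $\partial_tq\ge\Phi^{-1}(3/4)/(3\Gamma)$ for $t\le\bar t$. Finally, $k=(\partial_tq)\,\varphi(q)/\Phi(q)$, and $\varphi(q)/\Phi(q)\gtrsim1+|q|\gtrsim\sqrt\Lambda$ for $q\le0$.

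*Step 2: $k\lesssim K\sqrt\Lambda/\Gamma$ if $t\le\bar t$ and $\Lambda\le\Gamma^2/(100K^2)$.* In this case $\Gamma\ge8K$. The function $\|\nabla F\|$ is $K$-Lipschitz, so its mean lies in $[\Gamma-K,\Gamma]$. It leaves $[\Gamma/2,2\Gamma]$ with probability at most

$$2e^{-\Gamma^2/(32K^2)}\le2e^{-3\Lambda}\le p/2.$$

Thus $S=\{F\le t,\ \Gamma/2\le\|\nabla F\|\le2\Gamma\}$ has $\gamma(S)\ge p/2\ge e^{-2\Lambda}$.

Let $s=\sqrt\Lambda/(K\Gamma)\le1/(2K)$. The maps $T_\pm(\xi)=\xi\pm s\nabla F(\xi)$ are injective, and $\gamma(T_\pm S)=\int_Sj_\pm\,d\gamma$, where

$$j_\pm=\det(I\pm s\nabla^2F)\exp\big(\mp s\,\xi^\top\nabla F-s^2\|\nabla F\|^2/2\big).$$

By (4), on $S$ we have $j_+j_-\ge\exp(-2s^2K^2\Gamma^2-4s^2\Gamma^2)\ge e^{-6\Lambda}$. Cauchy–Schwarz gives

$$\gamma(T_-S)\ge\gamma(T_-S)\,\gamma(T_+S)\ge\gamma(S)^2e^{-6\Lambda}\ge e^{-10\Lambda}.$$

By smoothness, $F\le t-s\Gamma^2/8$ on $T_-S$. Concavity of $\ell$ now gives $k(t)\,s\Gamma^2/8\le9\Lambda$, as required.

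*Step 3: $\tau f(t)\lesssim Kp(t+\tau)$ for $t>t_{\min}$ and $0<\tau\le1$.* It suffices to prove this conditionally on $\xi$'s last $d-2$ coordinates and then average, using continuity of $f$. By (3), we may therefore assume $d=2$ and $I\preceq\nabla^2F\preceq KI$.

Let $\pi_\theta(r)$ be the Gaussian density at distance $r$ from the minimizer in direction $\theta$. Then $(\log\pi_\theta)''=-1$, and the radial derivative of $F$ lies in $[r,Kr]$. Let $\rho<\rho'$ be the radii at which $F$ equals $t$ and $t+\tau$ on this ray. We have

$$f(t)\le\int\pi_\theta(\rho)\,d\theta,\qquad p(t+\tau)=\int R_\theta\,d\theta,\qquad R_\theta:=\int_0^{\rho'}\pi_\theta(r)\,r\,dr,$$

and $\int_\rho^{\rho'}r\,dr\ge\tau/K$. There are three kinds of rays.

- If $\pi_\theta'(\rho)\ge0$, then $\pi_\theta\ge e^{-1/2}\pi_\theta(\rho)$ on $[\rho,\rho+1]$. Hence $R_\theta\gtrsim\pi_\theta(\rho)\tau/K$.
- If $\pi_\theta'(\rho)<0$ and $\rho\ge1$, the same bound holds on $[\rho-1,\rho]$. Hence $R_\theta\gtrsim\pi_\theta(\rho)$.
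- Otherwise $\pi_\theta(\rho)\le e^{1/2}\pi_0$, where $\pi_0$ is the density at the minimizer. The disc of radius $\sqrt{2\tau/K}$ about the minimizer lies in $\{F\le t+\tau\}$. On half of it the density is at least $e^{-1/2}\pi_0$, so $p(t+\tau)\gtrsim\pi_0\tau/K$.

Integrating over $\theta$ proves the claim.

*Step 4: combining the bounds.* Suppose first that $\Lambda(t_1)\le\Gamma^2/(100K^2)$. Steps 1 and 2 give $f(t_1)\lesssim Kf(t_2)$, because $f=ke^{-\Lambda}$ and $\sqrt\Lambda e^{-\Lambda}$ decreases for $\Lambda\ge\log2$.

Suppose next that $\Lambda(t_2)\ge\Gamma^2/(100K^2)$. Then $k(t_2)\gtrsim1/K$ by Step 1. For $\tau=\min\{1,1/k(t_2)\}$, concavity gives $p(t_1+\tau)\le e\,p(t_2)$. Step 3 yields $f(t_1)\lesssim K^2f(t_2)$.

In the remaining case, chain these two bounds through the point where $\Lambda=\Gamma^2/(100K^2)$. ∎

Fix $v$ and put $u(t)=\partial_v\ell(t,0)$, which is linear in $v$. Let $Q_I$ be the part of the integral $Q(v)$ over an interval $I$. Abbreviate $\nu_a=\nu(a)$.

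**Lemma 3 (Intervals with no positive contribution).** Let $I=[a,b]\subset(t_{\min},\bar t\,]$ and $u(a)=u(b)=0$. Then $Q_I\le0$ in each of the following cases:

1. $\nu_b\le1/2$ and $\nu_b^2\le\nu_a/4$.
2. $(\nu_b/\nu_a)\,e^{2(\nu_b-\nu_a)}\log(\nu_b/\nu_a)\le1/4$.
3. For some $\beta\ge1$, we have $\nu_a\ge16\beta^2$, and $f(t_1)\le\beta f(t_2)$ for all $t_1\le t_2$ in $I$.

In addition, $Q_{(t_{\min},b]}<0$ if $\nu_b\le1/(16B^2)$, $u(b)=0$ and $v\ne0$.

*Proof.* Let $D=-\partial_v^2\ell(t,0)$. Concavity of $\ell$ means that

$$\begin{pmatrix}D&-u'\\-u'&-k'\end{pmatrix}\succeq0.$$

Since $\partial_v^2P=p(u^2-D)$, we obtain

$$Q_I=\int_IWu^2-\int_IWD,\qquad(u')^2\le\frac{-k'}W\,WD.\tag{5}$$

For small $\nu$ we need a second form. Put $z=u/k$. The quadratic form of the matrix at $(1,-z)$ equals $\tilde D:=D+(kz^2)'$, so $\tilde D\ge0$. Cauchy–Schwarz for the vectors $(1,-z)$ and $(0,1)$ gives $(kz')^2\le-k'\tilde D$. Integration by parts gives

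$$Q_I=\big[Wkz^2\big]_a^b+\int_I(Wk-W')kz^2-\int_IW\tilde D.$$

Here $(Wk-W')k=(M-1)(1-p)^{M-2}f^2\le Mf^2$. Thus $u(b)=0$ alone implies

$$Q_I\le\int_IMf^2z^2-\int_IW\tilde D,\qquad(z')^2\le\frac{(1/k)'}W\,W\tilde D.\tag{6}$$

For cases 1–3, it suffices to apply (1) to (5) or (6) with $H\le1/4$.

*Case 1.* Use (6) with $z(a)=0$. Since $w\ge1-\nu\ge1/2$ and $f^2dt=kp\,dp$,

$$\int_a^t\frac{(1/k)'}W\le\frac2{k(t)p(a)},\qquad\int_t^bMf^2\le\frac{Mk(t)p(b)^2}2.$$

Hence $H\le\nu_b^2/\nu_a\le1/4$.

*Case 2.* Use (5) with $u(b)=0$. We have

$$\Big(\int_a^tW\Big)\Big(\int_t^b\frac{-k'}W\Big)\le\frac{\max_IW}{\min_IW}\,(t-a)k(t).$$

Concavity gives $(t-a)k(t)\le\log(\nu_b/\nu_a)$. Since $p\le1/2$, the ratio is at most $(\nu_b/\nu_a)e^{2(\nu_b-\nu_a)}$. Hence $H\le1/4$.

*Case 3.* Use (5) with $u(a)=0$, and let $y=1/W$. Since $(M-1)p\ge3$, we have $y'\ge2yf/p$, and therefore $y'/p\le2(y/p)'$. On $[a,t]$ we also have $k\le\beta f(t)/p$. Integration by parts gives

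$$\int_a^t\frac{-k'}W\le k(a)y(a)+\int_a^tky'\le\frac{2\beta f(t)y(t)}{p(t)}=\frac{2\beta k(t)}{W(t)}.$$

For the other factor, with $p,w,f,k,W,\nu$ on the right evaluated at $t$,

$$\int_t^bW\le\frac\beta f\int_p^1x(1-x)^{M-1}dx\le\frac{\beta w}f\Big(\frac pM+\frac1{M^2}\Big)\le\frac{2\beta W}{\nu k}.$$

Hence $H\le4\beta^2/\nu_a\le1/4$.

*The initial interval.* Take any $a\in(t_{\min},b)$ and use (6) with $z(b)=0$. Lemma 2 gives $\int_a^tMf^2\le MBf(t)p(t)$. The identity $(1/k)'/p=(1/f)'+1/p$ and Lemma 2 give

$$\int_t^b\frac{(1/k)'}W\le\frac{2B}{f(t)}\Big(1+\log\frac{p(b)}{p(t)}\Big).$$

Since $x(1+\log(1/x))\le1$ on $(0,1]$, we get $H\le2B^2\nu_b\le1/8$. Letting $a\downarrow t_{\min}$ yields

$$Q_{(t_{\min},b]}\le-\tfrac12\int_{t_{\min}}^bW\tilde D.$$

If $\tilde D$ vanished identically, so would $z'$, $z$ and $D$. This is impossible, because

$$D=\|v\|^2-\operatorname{Var}(v^\top\xi\mid F\le t)\to\|v\|^2\quad\text{as }t\downarrow t_{\min}.\qquad∎$$

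*Proof of Proposition 1.* Above the median we have $q\ge0$, so

$$\partial_v^2P=\varphi(q)\big(\partial_v^2q-q(\partial_vq)^2\big)\le0.$$

It remains to treat $(t_{\min},\bar t\,]$, on which $\nu$ increases from $0$ to $M/2$. We may increase $K$ to at least $e^{64}$, which changes $\Psi(M,K)$ by a bounded factor. Let $n=\min\{M,\log K\}$. We partition the range of $\nu$ as follows, stopping when we reach $M/2$.

- The initial interval of Lemma 3 covers $\nu\le1/(16B^2)$.
- While $\nu\le1/64$, case 1 allows the step $\nu\mapsto\nu^{2/3}$. We pass $1/64$ in $O(\log\log K)$ steps.
- Case 2 allows steps of a small constant length from there. Once $\nu$ exceeds a universal constant, it allows steps of length $\frac14\log\nu$. We reach $\min\{M/2,\log K\}$ in $O(n/\log n)$ steps.
- The range from $\log K$ to $16B^2$ occurs only if $n=\log K$. Cut it whenever $k$ has fallen by the factor $\beta=\frac14\sqrt{\log K}\ge2$. Since $p$ increases, case 3 applies to each piece. By Lemma 2, $k=f/p$ falls by a total factor of at most $16B^3$. There are therefore $O(\log K/\log\log K)$ pieces.
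- The range $\nu\ge16B^2$ is a single interval, by case 3 with $\beta=B$.

The partition does not depend on $v$, and it has $O(\Psi(M,K))$ endpoints above $t_{\min}$. Requiring $u$ to vanish at these points imposes that many linear conditions on $v$. By Lemma 3, $Q$ is negative definite on the resulting subspace. Its codimension bounds the number of nonnegative eigenvalues. ∎

### A.3 Proof of Proposition 2

Let $\omega(x)=(1-\Phi(x))^{M-1}$. Given $-\infty=x_0<x_1<\dots<x_{d-1}<x_d=\infty$, put

$$\Omega_j=\varphi(x_j)\omega(x_j),\qquad V_j=\int_{x_{j-1}}^{x_j}\varphi'(x)\omega(x)\,dx,$$

so that $\Omega_0=\Omega_d=0$.

**Lemma 4 (From thresholds to a cost).** Suppose $\eta,\delta\in(0,1/4]$ satisfy

$$V_j-\Omega_j\ge2\eta(\Omega_j+\Omega_{j-1})+\delta\qquad(1\le j\le d).\tag{7}$$

Let $T=M/(\delta\eta^d)$. Then some cost on $\mathbb R^d$ satisfies Assumption 1 with $L/\lambda\le T^C$ and has $G\succ0$ at $\mathcal N(0,I_d)$.

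*Proof. Step 1: a convex cost.* Let $k_j=\eta^{2(j-1)}$ and $s_j=k_j-k_{j+1}$. Let $X_0$ be a continuous increasing function with slope $k_j$ wherever its value lies in $(x_{j-1},x_j)$. With $t_j=X_0^{-1}(x_j)$,

$$X_0(t)=x_{d-1}+k_d(t-t_{d-1})-\sum_{j<d}s_j(t_j-t)_+.$$

For $0<\varepsilon\le1$, let $\psi$ be the convolution of $r\mapsto r_+$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]$. For $y\in\mathbb R^{d-1}$, set

$$X(t,y)=x_{d-1}+k_d(t-t_{d-1})-\sum_{j<d}s_j\,\psi(t_j-t+\varepsilon y_j).$$

This function is concave, and $k_d\le\partial_tX\le1$. Define $F(x,y)$ by $X(F(x,y),y)=x$. Its epigraph is $\{x\le X(t,y)\}$, so $F$ is convex. Its Lipschitz constant is at most $2/k_d\le T^2$.

*Step 2: its quadratic form.* For a unit vector $v\in\mathbb R^d$, let $\tilde v=(\varepsilon v_d,v_1,\dots,v_{d-1})$. A shift by $h=(h_x,h_y)$ gives $P(t,h)=\mathbb E_y\Phi(X(t,y+h_y)-h_x)$. Differentiating twice,

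$$\frac{Q(\tilde v)}{\varepsilon^2}=\mathbb E_y\!\int w\,\varphi'(X)\,U^2\,dt-\sum_{j<d}s_jv_j^2\;\mathbb E_y\!\int w\,\varphi(X)\,\psi_j''\,dt.\tag{8}$$

Here $\psi_j'$ and $\psi_j''$ are evaluated at $t_j-t+\varepsilon y_j$, and $U=v_d+\sum_{j<d}s_jv_j\psi_j'$ satisfies $|U|\le2$. We compare (8) with

$$Q_0=\sum_{j\le d}\frac{V_ju_j^2}{k_j}-\sum_{j<d}\Omega_js_jv_j^2,\qquad u_j=v_d+\sum_{j\le i<d}s_iv_i.$$

Let $Y=\varepsilon(1+\|y\|)$. Then $|X-X_0|\le Y$, and hence $|w-\omega(X_0)|\le M\,\mathbb EY$. Every convex combination of $X$ and $X_0$ has slope at least $k_d$ in $t$, so

$$\int|\varphi'(X)|\,dt\lesssim1/k_d,\qquad\int|\varphi'(X)-\varphi'(X_0)|\,dt\lesssim Y/k_d.$$

Moreover, $U=u_j$ on $(t_{j-1},t_j)$, except within distance $Y$ of some $t_i$. The first term of (8) therefore differs from the first sum of $Q_0$ by $O((M/k_d+d)\,\mathbb EY)$.

In the second term, $\psi_j''dt$ is a probability measure supported on $|t-t_j|\le Y$. On that set, $|w\varphi(X)-\Omega_j|\lesssim M(Y+\mathbb EY)$. Since $\mathbb EY\le2\varepsilon\sqrt d$ and $d\le T$, we conclude that

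$$|\varepsilon^{-2}Q(\tilde v)-Q_0|\lesssim\varepsilon T^3.\tag{9}$$

*Step 3: positivity.* We have $s_jv_j=u_j-u_{j+1}$. The inequality $(a-b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$ gives

$$s_jv_j^2\le\frac1{1-\eta}\Big(\frac{u_j^2}{k_j}+\eta\,\frac{u_{j+1}^2}{k_{j+1}}\Big).\tag{10}$$

Let $N=\sum_ju_j^2/k_j$. By (10) and (7),

$$Q_0\ge\sum_{j\le d}\frac{u_j^2}{k_j}\Big(V_j-\Omega_j-\frac{\eta(\Omega_j+\Omega_{j-1})}{1-\eta}\Big)\ge\delta N.$$

Inequality (10) also gives $\eta^{2d}\le v_d^2+\sum_{j<d}s_jv_j^2\le3N$. Thus $Q_0\ge T^{-2}/3$. Choose $\varepsilon=T^{-5}/C$ with $C$ large. By (9), Lemma 1 and $\|\tilde v\|\le1$, the covariance gradient for the cost $F$ has smallest eigenvalue $\gtrsim T^{-12}$.

*Step 4: smoothness and strong convexity.* Set $c(a)=\mathbb EF(a+\tau\xi)+\frac\tau2\|a\|^2$. Then

$$\tau I\preceq\nabla^2c\preceq(\tau+T^2/\tau)I,\qquad\|c-F\|_{L^2(\gamma)}\lesssim\tau T^3.$$

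By (2) and Cauchy–Schwarz, replacing $F$ by $c$ changes $G$ by at most $M\|c-F\|_{L^2(\gamma)}\lesssim\tau T^4$ in operator norm. The choice $\tau=T^{-16}/C$, with $C$ large, preserves $G\succ0$ and gives $L/\lambda\lesssim T^{34}$. ∎

It remains to choose thresholds that satisfy (7).

**Any budget $M\ge2$.** Let $A=8+\sqrt{2\log M}$ and $x_j=-2^{d-1-j}A$ for $1\le j<d$. For these $j$ we have $\omega(x_j)\ge1/2$, and

$$V_j-\Omega_j=\int_{x_{j-1}}^{x_j}\varphi'(x)\big(\omega(x)-\omega(x_j)\big)dx-\varphi(x_{j-1})\omega(x_j).$$

The integrand is nonnegative. On $[x_j-2,x_j-1]$ we have $\varphi'(x)\ge\varphi(x_j-2)$. Since $M\ge2$, on the same interval

$$\omega(x)/\omega(x_j)-1\ge\Phi(x_j)-\Phi(x)\ge\varphi(x_j-2).$$

Using $|x_j|\ge8$, we obtain

$$V_j-\Omega_j\ge\tfrac12\big(\varphi(x_j-2)^2-\varphi(2x_j)\big)\ge3e^{-2x_j^2}\ge3e^{-2x_1^2}.$$

For $j=d$, let $x_*=\Phi^{-1}(1/(4M))\in(-A,-1)$. Then $\varphi(x_*)\ge1/(4M)$ and $\omega(x_*)-\omega(0)\ge1/4$. Integration by parts gives

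$$V_d=-\Omega_{d-1}+\int_{-A}^\infty\varphi\,|\omega'|\ge-\varphi(A)+\frac1{16M}\ge3e^{-2x_1^2}.$$

Since every $\Omega_j\le1/2$, condition (7) holds with $\eta=\delta=e^{-2x_1^2}$. Then $\log T\lesssim d\,4^d\log M\lesssim5^d\log M$, which proves the first claim.

**Budgets $M\ge240\,d\log d$.** Let $\Delta=30\log d$. For $0\le j\le d$, put $\hat x_j=\Phi^{-1}(j\Delta/M)$, which is below $-1$ because $j\Delta/M\le1/8$. Take $x_j=\hat x_j$ for $j<d$, and define

$$b_j=e^{-2}\,|\hat x_j|\,\omega(\hat x_{j-1})/M\qquad(1\le j\le d).$$

Substitute $p=\Phi(x)$ and keep only the first interval of length $1/M$ in $p$. This gives $\int_{\hat x_{j-1}}^{\hat x_j}\varphi'\omega\ge b_j$. Hence $V_j\ge b_j$ for $j<d$. Also,

$$V_d\ge b_d-2^{1-M}\ge\tfrac34b_d,$$

because $b_d\ge e^{-2}(7/8)^{M-1}/M$ and $M\ge300$.

For $x\le-1$, Mills' inequality gives $\varphi(x)\le2|x|\Phi(x)$. We also have $\omega(\hat x_j)\le e^{-\Delta/2}\omega(\hat x_{j-1})$. Therefore

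$$\Omega_{j-1}\le15\,d\Delta\,b_j,\qquad\Omega_j\le15\,d\Delta\,e^{-\Delta/2}b_j\le b_j/4.$$

Since $\Omega_d=0$, it follows that $V_j-\Omega_j\ge\frac34b_j$ for every $j$. Condition (7) thus holds with $\eta=1/(120\,d\Delta)$ and $\delta=\frac14\min_jb_j$. Finally, $\delta\ge e^{-2d\Delta-2}/(4M)$, so $\log T\lesssim d\log d+\log M$. This proves the second claim. ∎

### A.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Proposition 1 bounds both maxima from above. For the lower bounds, it suffices to obtain $G\succ0$ with $L/\lambda\le\kappa$ in some dimension $d\gtrsim\Psi(M,\kappa)$.

Let $d_1=\lfloor\alpha n/\log n\rfloor$. If $d_1\ge2$, then $d_1\log d_1\le\alpha n$. For small $\alpha$, the second construction then applies in dimension $d_1$, with $L/\lambda\le\kappa^{2C\alpha}\le\kappa$. If $M>\log\kappa$ and $\kappa$ is large, we have $d_1\ge2$ and $d_1\gtrsim\Psi(M,\kappa)$.

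If $M\le\log\kappa$, also let $d_2=\lfloor\frac14\log\log\kappa\rfloor$. For large $\kappa$, we have $d_2\ge2$ and $C5^{d_2}\log M\le\log\kappa$, so the first construction applies in dimension $d_2$. The larger of $d_1$ and $d_2$ is $\gtrsim\Psi(M,\kappa)$. ∎

*Proof of Corollary 2.* Let $r=\operatorname{rank}\Sigma$. The case $r=1$ is immediate, so assume $r\ge2$ and put $\rho=\sigma_1^2/\sigma_2^2$. Restrict $c$ to $\mu+\operatorname{range}\Sigma$. The restriction satisfies Assumption 1, and on this space $\Sigma$ is a positive definite local maximizer. The restricted gradient is therefore zero, so all $r$ of its eigenvalues are nonnegative.

Proposition 1 gives $r\le C\Psi(M,\kappa\rho)$. Since $\log(\kappa\rho)\le\rho\log\kappa$, we have $\Psi(M,\kappa\rho)\le\rho\,\Psi(M,\kappa)$. Hence

$$\frac{\operatorname{tr}\Sigma}{\sigma_1^2}\le1+\frac r\rho\le1+C\,\Psi(M,\kappa)\lesssim\Psi(M,\kappa).\qquad∎$$
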